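# A Black-Box Reduction for Attribute-Efficient List-Decodable Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is attribute-efficient if it needs only $\mathrm{poly}(k,\log d)$ samples when $k$ of the $d$ attributes are relevant. In the presence of outliers, such learners have so far been designed one problem at a time. We give a general reduction for problems whose irrelevant attributes are close to independent noise, under a mild discretization condition. It turns any polynomial statistical query algorithm that tolerates outliers into an algorithm that uses $\mathrm{poly}(k)\cdot\log d$ samples. The outliers may be adaptive and may form a majority. The list size is unchanged, the error at most triples, the tolerated corruption decreases by an arbitrarily small amount, and the exponent of $d$ in the running time does not grow. Applications include list-decodable sparse mean estimation with arbitrarily small constant error, and list-decodable sparse regression and halfspace learning.

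## 1 Introduction

High-dimensional data are often both sparse and corrupted: only $k$ of the $d$ attributes carry information, and only an $\alpha$ fraction of the samples can be trusted. When $\alpha\le 1/2$, one asks for a short list of hypotheses that contains a good one [CSV17, DKS18].

Zeng and Shen [ZS22] and, concurrently, Diakonikolas et al. [DKK+22] gave the first polynomial-time list-decoders that use $\mathrm{poly}(k,\log d)$ samples. Both estimate a sparse mean. Zeng and Shen asked whether other list-decodable problems, such as halfspaces and linear regression, can also be solved attribute-efficiently. Even with few outliers, each such result has required a new sparse version of a dense algorithm [BDLS17, DKK+19, ZS23, DKK+24]. This suggests a broader question:

> Can a robust or list-decodable algorithm that needs $\mathrm{poly}(d)$ samples be turned, as a black box, into one that needs $\mathrm{poly}(k,\log d)$ samples?

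We show that it can, for statistical query (SQ) algorithms. These access the data through approximate expectations [Kea98].

The terms in the theorem are defined in Section 2. Briefly, a problem is *$k$-sparse* if all but $k$ attributes are close to independent noise from a known distribution. It has *resolution $q$* if little is lost by quantizing each attribute to $q$ levels, which is automatic for finite alphabets. Under *$(\alpha,\eta)$-corruption*, an $\alpha$ fraction of the data are inliers, and an $\eta$ fraction of those may be replaced.

**Theorem 1 (Main result).** *Fix $c\ge1$, and let $\alpha\in(0,1]$, $\eta\ge0$, $\delta\in(0,1)$ and $K,L\ge1$. Consider a $k$-sparse problem of resolution $q$. Suppose that a possibly randomized SQ algorithm $\mathcal A$ satisfies the following in every dimension $m$.*

- *It makes $Q$ queries of tolerance $\tau$, where $Q/\tau^2\le Km^c$.*
- *On any $(\alpha,\eta+\delta)$-contamination of an instance it returns at most $L$ hypotheses, and with probability $1-\beta$ one of them has error at most $\epsilon$.*

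*Put $\kappa=kqKL/(\alpha\delta)$. There is an algorithm that takes an $(\alpha,\eta)$-corrupted sample of size*
$$n\ge \kappa^{O_c(1)}\log d$$
*in any dimension $d\ge2$ and returns at most $L$ hypotheses. With probability $1-\beta-\delta$, one of them has error at most $3\epsilon$ (for estimation) or $\epsilon+\delta$ (for prediction). The algorithm calls $\mathcal A$ in a single dimension $m=\kappa^{O_c(1)}$ and runs in time $\kappa^{O_c(1)}\cdot\mathrm{time}_{\mathcal A}(m)\cdot n\,d^{\lfloor c\rfloor}$.*

**Remark 2.** The algorithm $\mathcal A$ may ignore sparsity altogether. Running it on samples in dimension $d$ costs about $Q/\tau^2\approx d^c$ evaluations, so the reduction does not increase the exponent of $d$. If $\mathcal A$ makes few queries but computes slowly, the sample bound still holds and only the factor $\mathrm{time}_{\mathcal A}(m)$, which is independent of $d$, suffers.

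**Remark 3.** The slack $\delta$ asks $\mathcal A$ to survive the loss of a small fraction of the inliers, as the good sets of [DKS18, ZS22] are designed to do. The price of generality is the exponent of $\kappa$, which is $O(c^2)$ for integer $c$. Algorithms tailored to one problem can have a smaller power of $k$.

On clean data no robustness is required of $\mathcal A$. To our knowledge, this case is also new.

**Theorem 4.** *Suppose that the attributes take finitely many values and the irrelevant ones are exactly independent noise. For $\alpha=1$ and $\eta=0$, Theorem 1 holds even if $\mathcal A$ is correct only on uncontaminated instances.*

For example, take any class of Boolean functions of $k$ variables that is closed under renaming variables and adding irrelevant ones. If it is SQ-learnable in polynomial time under the uniform distribution, then it is learnable in polynomial time from $\mathrm{poly}(k/\epsilon)\log d$ examples.

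**Corollary 5.** *Fix $\alpha,\epsilon\in(0,1)$, a sufficiently small $\eta>0$, and an integer $r\ge1$. Each task below can be solved with probability $2/3$, in time $\mathrm{poly}(d)$, from $\mathrm{poly}(k,\log d)$ samples. The vector $\mu$ is $k$-sparse. In items 1–3, an $\alpha$ fraction of the samples are inliers, and the output is a list of $O_{\alpha,\epsilon}(1)$ vectors, one of which is within Euclidean distance $\epsilon$ of $\mu$.*

1. *Mean estimation, with inliers from $N(\mu,\mathbb I_d)$.*
2. *Linear regression, with $x\sim N(0,\mathbb I_d)$ and $y=\mu\cdot x+N(0,\sigma^2)$, where $\|\mu\|_2,\sigma\le1$.*
3. *Halfspace learning, with $x\sim N(0,\mathbb I_d)$, $y=\mathrm{sign}(\mu\cdot x)$ and $\|\mu\|_2=1$, provided that $\alpha>1/2$.*
4. *Estimating the mean of $N(\mu,\mathbb I_d)$ to error $C\eta$, for an absolute constant $C$, after an adversary replaces an $\eta$ fraction of the samples.*
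5. *Learning, from clean data and to error $\epsilon$, a degree-$r$ polynomial threshold function of $k$ Boolean attributes. The weights and the joint law of these attributes are arbitrary, and the other attributes are independent uniform bits. Here both bounds are also polynomial in $1/\epsilon$.*

**Remark 6.** The error in [ZS22, DKK+22] is at least of order $\sqrt{\log(1/\alpha)}$. Item 1 reaches any constant error with a longer list, which previously took $\mathrm{poly}(d)$ samples [CCKL25]. Items 2 and 3 treat the two problems named in [ZS22]; the list-decoders for regression in [KKK19, RY20] use $\mathrm{poly}(d)$ samples. The threshold in item 3 cannot be lowered, since for $\alpha<1/2$ the adversary can make $y$ independent of $x$. The error in item 4 is optimal up to the constant. For sparse means it was known in the weaker model of Huber [DKK+24].

### 1.1 Overview of Our Techniques

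**Running the dense algorithm on padded data.** We keep a small set $R$ of attributes and run $\mathcal A$ on these, padded with artificial noise attributes. Let $H$ be the set of relevant attributes that $R$ misses. Imagine hiding $H$ at random positions of the padding. A bounded query then sees $H$ essentially only through monomials of degree at most $\lfloor c\rfloor$, multiplied by functions of $(x_R,y)$ that we can compute from the query. If all these correlations are negligible, $\mathcal A$ cannot tell that $H$ is missing, so its output is already correct. Otherwise a search over monomials finds a new attribute. On clean data that attribute is relevant, and this proves Theorem 4.

**Masking weak correlations.** With outliers the argument becomes circular. The adversary can plant about $1/\tau^2$ decoy correlations of size $\tau$. Adding them to $R$ raises the dimension, which lowers $\tau$ and admits more decoys. We therefore select an attribute only when its evidence passes a threshold $\theta$ that *does not depend on $\tau$*. We show that all weaker correlations on $H$ could be erased by changing the data slightly, a change that $\mathcal A$ tolerates. The difficult case is a correlation that is strong on a rare event. For it we *mask* one attribute on that event, and we prove that an attribute that is masked often has accumulated enough evidence to be selected.

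**Filtering with the accumulated evidence.** Decoys may still be selected. On the inliers, however, the evidence functions of irrelevant attributes behave like martingale differences. Their average is therefore small on the inliers, although it is large on the data. It gives a filter that depends on few attributes, in the spirit of the sparse polynomial filters of [ZS22]. This keeps $|R|$ polynomial in $k$.

### 1.2 Related Works

**Attribute-efficient learning.** General conversions are known for noiseless learning with membership queries [BHL95, BH96]. For random examples, some restriction such as the SQ model seems necessary: learning parities attribute-efficiently under the uniform distribution is equivalent to a long-standing decoding problem [Fel07]. Feldman [Fel14] asked about attribute-efficient SQ learning of halfspaces under arbitrary distributions, a setting that we do not cover.

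**Statistical queries and low degree.** The work closest to Theorem 4 is that of Joshi, Misiakiewicz and Srebro [JMS24]. They determine the exponent of $d$ in the SQ complexity of recovering a fixed junta under a product distribution. Their constants depend on the junta without a polynomial bound in $k$, and there are no outliers. Brennan et al. [BBH+21] relate SQ algorithms to low-degree polynomials for hypothesis testing.

**Tools that we borrow.** Filtering is due to [DKK+16]. Cancelling small low-degree correlations by mixing in a biased distribution follows [AGM03]. Fitting a function against a family of tests follows [TTV09], and we use the regret bound of [Zin03]. Our treatment of adaptive outliers adapts the duality argument of [BLMT22], combined with a description-length bound as in [DFH+15]. The dense list-decoder in Appendix D follows the method of [CCKL25].

### 1.3 Roadmap

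Section 2 sets up the model and states two lemmas. Section 3 presents the reduction and its guarantees, and Section 4 lists open questions. The proofs are in the appendices.

## 2 Preliminaries

**Examples.** An example is a pair $(x,y)\in\mathcal X^d\times\mathcal Y$, where $\mathcal Y$ is a single point for unlabeled data. A known distribution $\nu$ on $\mathcal X$ describes a noise attribute. We identify a distribution with its extension by further independent noise attributes. For a set $V$ of attributes, $D|_V$ is obtained from $D$ by redrawing every attribute outside $V$ independently from $\nu$. We write $\mathbb E_T$ for the average over a multiset $T$.

**Statistical queries.** An SQ algorithm submits functions $\phi$ with values in $[-1,1]$ and receives $\mathbb E_P\phi$ up to an adversarial error $\tau\le1$. We assume that $\mathcal A$ respects its resource bounds whatever answers it receives. The quantity $\mathrm{time}_{\mathcal A}(m)$ covers running it and evaluating any of its queries at a point. Arithmetic, sampling from $\nu$, and locating the cell of a point (Section 2.2) cost unit time.

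### 2.1 Sparse Problems

**Definition 7 (Sparse problem).** An *instance* is a distribution $D$ together with a set $S$ of at most $k$ *relevant* attributes, such that $\mathrm{KL}(D\,\|\,D|_S)\le k$. A *$k$-sparse problem* is a family of instances that is closed under permuting attributes and under $D\mapsto D|_V$ for $V\supseteq S$. The error of a hypothesis $h$ has one of two forms.

- *Estimation:* $\mathrm{err}(h,D)=\mathrm{dist}(h,h^*(D))$. Here $\mathrm{dist}$ is a metric that is invariant under permuting attributes. The target $h^*(D)$ depends only on $(S,D|_S)$ and is permuted along with $D$.
- *Prediction:* $\mathrm{err}(h,D)=\mathbb E_D\,\mathrm{loss}(h(x),y)$, for a loss with values in $[0,1]$.

The main case is $D=D|_S$, where the irrelevant attributes are exactly independent noise. Our hypotheses may involve padding attributes. A predictor draws these for itself, and in a vector estimate they can be discarded.

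### 2.2 Polynomials

Fix $q\ge2$ and a partition of $\mathcal X$ into *cells*, each of $\nu$-mass at least $1/q$. To *blur* an attribute is to redraw it from $\nu$ conditioned on its cell.

**Definition 8 (Resolution).** A problem has *resolution $q$* if, for every instance, blurring any subset of $S$ moves $D$ by at most $\delta/2$ in total variation.

Let $e_0=1,e_1,\dots$ be an orthonormal basis, in $L_2(\nu)$, of the functions that are constant on cells. It has at most $q$ elements, and
$$\sum_b e_b(a)e_b(z)=\frac{\mathbf 1[z\in\mathrm{cell}(a)]}{\nu(\mathrm{cell}(a))}\le q.\tag{2.1}$$
A *monomial* with support $U$ and degree $|\chi|=|U|$ is a function $\chi(x)=\prod_{i\in U}\big(e_{b_i}(x_i)/\sqrt q\big)$ with all $b_i\ge1$. Monomials are bounded by $1$. Under independent noise they are orthogonal, and $\mathbb E\chi^2=q^{-|\chi|}$. A monomial is *on* $H$ if its support lies in $H$. For $|H|\le k$,
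$$\sum_{\chi\text{ on }H,\ |\chi|\le t}q^{|\chi|}\le\big(1+kq(q-1)\big)^t\le(kq^2)^t.\tag{2.2}$$

The next lemma says that a bounded query barely sees the high-degree structure of attributes placed at random.

**Lemma 9 (Random placement).** *Let $|H|\le k$, $|I|\ge m/2$ and $\rho:=2k^2q/m\le1/4$. Let $P'$ be any law of a pair $(w,a)$ with $a\in\mathcal X^H$. For an injection $\pi:H\to I$, let $P_\pi$ be the law of $(w,z)$, where $z_{\pi(i)}$ is a blurred copy of $a_i$ and the other coordinates of $z\in\mathcal X^I$ are fresh noise. Given $\phi(w,z)\in[-1,1]$, put $\hat\phi_\psi(w)=\mathbb E_{z\sim\nu^I}[\phi(w,z)\psi(z)]$. Then for uniformly random $\pi$ and every $j\ge0$,*
$$\mathbb E_\pi\Big(\mathbb E_{P_\pi}\phi-\sum_{\chi\text{ on }H,\ |\chi|\le j}q^{|\chi|}\,\mathbb E_{P'}\big[\hat\phi_{\pi\chi}(w)\chi(a)\big]\Big)^2\le4\rho^{j+1},\tag{2.3}$$
*where $\pi\chi$ is $\chi$ with its attributes renamed by $\pi$.*

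### 2.3 Corrupted Samples and Representative Distributions

**Definition 10 (Corruption).** A distribution $P$ is an *$(\alpha,\eta)$-contamination* of $D$ if $P(A)\ge\alpha(D(A)-\eta)$ for every event $A$.

An *$(\alpha,\eta)$-corrupted sample* $T$ of size $n$ arises from a set $G$ of $n_0$ independent draws from $D$, where $\alpha n\le n_0\le n$. An adversary inspects $G$, deletes at most $\eta n_0$ of its points, and adds arbitrary points until there are $n$.

The case $\eta=0$ is list-decodable learning, and the case $\alpha=1$ is strong contamination. Integrating over level sets extends the defining inequality to functions with values in $[0,1]$. It is therefore preserved when the same randomized map is applied to $P$ and $D$.

The following lemma replaces a corrupted sample by a contamination that does not depend on the learner's coins.

**Lemma 11 (Representative distribution).** *Let $\Psi_\omega$ be a family of at most $e^\Lambda$ functions with values in $[-2,2]$, where $\Lambda\ge1$ and $\omega$ is random and independent of $G$. There is a quantity $\Delta(G)$ with $\mathbb E\Delta(G)\le12\sqrt{\Lambda/n_0}$ such that, for every $(\alpha,\eta)$-corrupted sample $T$ arising from $G$, some $(\alpha,\eta)$-contamination $P$ of $D$ satisfies*
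$$\mathbb E_\omega\max_{\psi\in\Psi_\omega}|\mathbb E_T\psi-\mathbb E_P\psi|\le\Delta(G).$$

## 3 Main Algorithms and Performance Guarantees

The order in which the parameters are chosen is what avoids the circularity of Section 1.1. First set
$$t=\lfloor c\rfloor,\quad W=(kq^2)^t,\quad\lambda=\frac{\alpha\delta}8,\quad\gamma=\frac\lambda W,\quad\theta=\frac{\lambda\gamma}{3k},\quad M=\Big\lceil\frac{512\cdot4^tk}{\theta^3\delta}\Big\rceil.$$
Next let $m\ge2M$ be the least integer for which $\rho=2k^2q/m$ satisfies
$$L\rho\le\delta^3/256\qquad\text{and}\qquad Km^c\rho^{t+1}\le\delta/256.\tag{3.1}$$
It exists because $t+1>c$. From now on, $Q$ and $\tau$ refer to dimension $m$. Let $\zeta$ be the largest reciprocal of an integer with $\zeta\le\min\{\theta,\tau/(20W)\}$, and set
$$N=\Big\lceil\frac{72\,tMW}{\theta\zeta^3\delta}\Big\rceil,\qquad J=\Big\lceil\frac{16\,Q(mq)^t}{\zeta^2\delta}\Big\rceil.$$
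All of these quantities and their reciprocals are at most $\kappa^{O(c^2/(t+1-c))}$.

### 3.1 Overview of the Reduction

The algorithm maintains an ordered set $R$ of selected attributes and a set $F$ of examples that have passed all filters. We write $w=(x_R,y)$, and $I=\{d+1,\dots,d+m-|R|\}$ indexes the padding. A monomial is *active* if it is on $[d]\setminus R$ and its degree is between $1$ and $t$. The rest of the state is as follows.

- Each $i\in[d]\setminus R$ has a *mask* $u_i(w)\in[0,1]$ and an *evidence function* $f_i(x,y)$.
- Each active $\chi$ has an *offset* $o_\chi(w)\in[-\gamma,\gamma]$ and a list $\Gamma_\chi$ of functions of $w$.

Put $u_\chi=\prod_{i\in\mathrm{supp}\chi}u_i$. To *clear* $\chi$ is to set $o_\chi=0$ and empty $\Gamma_\chi$. The operation RESET sets every $u_i=1$ and every $f_i=0$, and clears every monomial.

**Algorithm 1: Main algorithm**

1. Set $R\leftarrow\emptyset$ and $F\leftarrow\mathcal X^d\times\mathcal Y$, and RESET.
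2. For rounds $s=1,\dots,N$:
   - Set $(\mathcal L_s,\mathcal G)\leftarrow$ SIMULATE, and run SCAN$(\mathcal G)$.
   - If some $i\notin R$ has $\mathbb E_T[\mathbf 1_Ff_i]\ge2\theta$, do the following for one such $i$.
     - *Select:* append $i$ to $R$ and store $f_i$.
     - *Filter:* if $|R|=M$, let $p$ be the average of the $M$ stored functions, set $F\leftarrow F\cap\{p\le\theta/2\}$, and empty both $R$ and the store.
     - RESET.
3. Return $\mathcal L_s$ for a uniformly random $s\in[N]$.

**Algorithm 2: SIMULATE**

1. Run $\mathcal A$ with fresh coins on the $m$ attributes $R\cup I$.
2. When it submits $\phi(w,z)$, draw fresh $z^1,\dots,z^J\sim\nu^I$. For each monomial $\psi$ on $I$ with $|\psi|\le t$, define the *test*
$$g_{\phi,\psi}(w)=\frac1J\sum_{j=1}^J\phi(w,z^j)\psi(z^j).$$
Answer with $\mathbb E_T\,g_{\phi,1}$, rounded to the nearest multiple of $\tau/4$.
3. Return the list produced by $\mathcal A$, and the set $\mathcal G$ of all tests and their negatives.

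**Algorithm 3: SCAN$(\mathcal G)$**

Visit each active $\chi$ once. If some $g\in\mathcal G$ has $\mathbb E_T[g\cdot(\mathbf 1_Fu_\chi\chi-o_\chi)]>3\zeta$, do the following for one such $g$.

1. *Update $\chi$:* replace $o_\chi$ by $o_\chi+\gamma\zeta g$, clipped pointwise to $[-\gamma,\gamma]$, and append $g$ to $\Gamma_\chi$.
2. If now $|\Gamma_\chi|=\zeta^{-2}$, let $\bar g$ be the average of $\Gamma_\chi$ and let $i$ be the first attribute of $\chi$. *Mask $i$:* set
$$f_i\leftarrow f_i+\bar g\,u_\chi\chi,\qquad\text{and then}\qquad u_i\leftarrow(1-|\bar g|)\,u_i,$$
and clear every monomial that involves $i$.

The algorithm aborts rather than mask one attribute more than $1/\zeta$ times between resets, or filter more than $2/\theta$ times.

Fix an instance $D$, an $(\alpha,\eta)$-contamination $P$ of it, and a multiset $T$. An execution is *accurate* if every average over $T$ that it computes is within $\zeta$ of the corresponding expectation under $P$. A list is *successful* if it meets the error bound of Theorem 1 for $D$.

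**Theorem 12 (Algorithm 1).** *Over the coins of the algorithm, the probability that the execution is accurate and does not return a successful list is at most $\beta+\delta/2$.*

### 3.2 Analysis of the Masks and the Filter

Every use of a mask is paid for by evidence.

**Lemma 13 (Masks).** *The following hold throughout an accurate execution, for each $i\in[d]\setminus R$.*

1. *The function $f_i$ is a sum of terms $a(w)\chi(x)$, where each $\chi$ is active and involves $i$, and $\sum|a(w)|\le1-u_i(w)$.*
2. *If $i$ has been masked $r$ times since the last reset, then $\mathbb E_P[\mathbf 1_Ff_i]\ge r\zeta+\gamma\,\mathbb E_P[1-u_i]$.*

*Consequently the limit on masking causes no abort, and $\mathbb E_P[1-u_i]\le\lambda/k$ at the start of each round.*

Evidence for many attributes can come only from outliers.

**Lemma 14 (Filter).** *In an accurate execution, the limit on filtering causes no abort, and $D(F)\ge1-\delta/4$ at all times.*

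Let $H=S\setminus R$ be the relevant attributes that are missing at the start of a round. The round is *quiet* if, during it, no monomial on $H$ is updated and no attribute of $H$ is masked. The algorithm cannot recognize quiet rounds, which is why it returns a random one.

**Lemma 15.** *In an accurate execution, at most $\delta N/8$ rounds are not quiet.*

### 3.3 Analysis of the Simulation

We now construct the input that $\mathcal A$ appears to receive. It is used only in the analysis, and it is determined by the state at the start of the round.

Draw $(x,y)\sim P$, keep $w=(x_R,y)$, and generate $a\in\mathcal X^H$ as follows.

- With probability $1-\lambda$, independently for each $i\in H$, set $a_i=x_i$ with probability $\mathbf 1_F(x,y)u_i(w)$, and otherwise draw $a_i\sim\nu$.
- With probability $\lambda$, draw $a$ from the following density with respect to $\nu^H$:
$$1-\frac{1-\lambda}\lambda\sum_{\chi\text{ on }H,\ 1\le|\chi|\le t}q^{|\chi|}\,o_\chi(w)\chi(a).$$
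It is nonnegative by (2.2), since $\gamma W=\lambda$.

Let $P'$ be the law of $(w,a)$, and define $P_\pi$ from it as in Lemma 9. Let $D_\pi$ be the instance obtained from $D|_{R\cup S}$ by exchanging each $i\in H$ with $\pi(i)$. We view both $P_\pi$ and $D_\pi$ as distributions on the $m$ attributes $R\cup I$ and the label.

**Lemma 16.** *In a quiet round of an accurate execution:*

1. *$P_\pi$ is an $(\alpha,\eta+\delta)$-contamination of $D_\pi$ for every $\pi$.*
2. *$|\mathbb E_{P'}[g(w)\chi(a)]|\le4\zeta$ for all $g\in\mathcal G$ and all active $\chi$ on $H$.*

Together with Lemma 9, this shows that our answers are valid for $P_\pi$, for most $\pi$. Hence $\mathcal A$ solves $D_\pi$. Its output does not depend on $\pi$, and the last lemma concludes that it also solves $D$.

**Lemma 17.** *Let $\mathcal L$ be an unsuccessful list of at most $L$ hypotheses on the attributes $R\cup I$. Over a uniformly random $\pi$, the probability that some $h\in\mathcal L$ has $\mathrm{err}(h,D_\pi)\le\epsilon$ is at most $\delta/16$.*

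## 4 Conclusion and Future Work

When the irrelevant attributes are nearly independent noise, an attribute-efficient robust learner can be obtained mechanically from a dense SQ algorithm, at any level of corruption. We leave three questions. Can the exponent of $k$ be reduced from $O(c^2)$ to $O(c)$? Can the reduction start from algorithms that tolerate added outliers but no deletions? Can the noise distribution $\nu$ be unknown?

## A Omitted Proofs from Section 2

### A.1 Proof of Lemma 9

Fix $(w,a)$. By (2.1), the conditional density of $z$ with respect to $\nu^I$ is $\prod_{i\in H}\sum_be_b(a_i)e_b(z_{\pi(i)})$. Expanding the product shows that the conditional mean of $\phi$ is $\sum_{U\subseteq H}Z_U$, where
$$Z_U=\sum_{\mathrm{supp}\chi=U}q^{|U|}\hat\phi_{\pi\chi}(w)\chi(a).$$
Let $|U|=s$. By Cauchy–Schwarz and (2.1),
$$Z_U^2\le q^s\sum_{\mathrm{supp}\psi=\pi(U)}q^s\hat\phi_\psi(w)^2.$$
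The functions $q^{|\psi|/2}\psi$ are orthonormal, and $\pi(U)$ is a uniformly random $s$-subset of $I$. Bessel's inequality therefore gives $\mathbb E_\pi Z_U^2\le q^s/\binom{|I|}s$.

Since $\binom ks^2/\binom{|I|}s\le(k^2/|I|)^s$, the triangle inequality yields
$$\Big\|\sum_{|U|>j}Z_U\Big\|_{L_2(\pi)}\le\sum_{s>j}\rho^{s/2}\le2\rho^{(j+1)/2}.$$
Averaging over $(w,a)$ and applying Jensen's inequality proves (2.3). ∎

### A.2 Proof of Lemma 11

After halving the functions, we may assume that they take values in $[-1,1]$ and prove the bound with $6$ in place of $12$. Let $\bar\Psi$ be the convex class of all averages $\mathbb E_\omega\psi_\omega$, where $\psi_\omega$ is a measurable choice from the convex hull of $\pm\Psi_\omega$. Define
$$\Delta(G)=\sup_{\psi\in\bar\Psi,\ s\in[-1,1]}\big(\mathbb E_G(\psi-s)_+-\mathbb E_D(\psi-s)_+\big).$$
The Rademacher complexity of $\bar\Psi$ is at most the average over $\omega$ of that of $\pm\Psi_\omega$. Symmetrization, the contraction inequality, and the bound for finite classes give
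$$\mathbb E\Delta(G)\le2\Big(\sqrt{2(\Lambda+\ln2)/n_0}+\sqrt{1/n_0}\Big)\le6\sqrt{\Lambda/n_0}.$$

Write $T=G'\cup O$, where $G'$ is the retained part of $G$ and $|G'|=bn_0$ with $b\ge1-\eta$. For a function $v$ with values in $[0,1]$ and $\mathbb E_Dv=b$, put
$$P_v(A)=\frac{n_0}n\,\mathbb E_D[v\mathbf 1_A]+\frac{|O\cap A|}n.$$
This is a probability measure, and it is an $(\alpha,\eta)$-contamination of $D$.

Given $\psi\in\bar\Psi$, choose $v$ to select the largest values of $\psi$, with threshold $s$. Then
$$\mathbb E_D[v\psi]=bs+\mathbb E_D(\psi-s)_+,\qquad\frac1{n_0}\sum_{G'}\psi\le bs+\mathbb E_G(\psi-s)_+.$$
Hence $\sup_\psi\min_v(\mathbb E_T\psi-\mathbb E_{P_v}\psi)\le\Delta(G)$.

The admissible $v$ form a weakly compact convex subset of $L_2(D)$. The objective is affine in each argument and weakly continuous in $v$. By the minimax theorem, a single $v$ works for all $\psi\in\bar\Psi$. Take $P=P_v$, and for each $\omega$ let $\psi_\omega$ be the member of $\pm\Psi_\omega$ with the largest discrepancy. This gives the claim. ∎

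## B Analysis of the Reduction

### B.1 Proof of Lemma 13

Masking $i$ adds a term with coefficient $\bar gu_\chi$. Its absolute value is at most $|\bar g|u_i$, which is the decrease of $u_i$. This proves part 1.

For part 2, consider a masking step caused by $\chi$. Let $g_1,\dots,g_l$ be the entries of $\Gamma_\chi$, where $l=\zeta^{-2}$, and let $o_1=0,o_2,\dots$ be the successive offsets. The function $v=\mathbf 1_Fu_\chi\chi$ has not changed since $\chi$ was last cleared. By accuracy,
$$\mathbb E_P[g_j(v-o_j)]\ge2\zeta\qquad\text{for all }j\le l.\tag{B.1}$$
Fix $w$ and put $b=\gamma\,\mathrm{sign}\,\bar g(w)$. Clipping does not increase the distance to $b$, so
$$(o_{j+1}-b)^2\le(o_j-b)^2+2\gamma\zeta\,g_j(o_j-b)+\gamma^2\zeta^2.$$
Summing over $j$ gives $\sum_jg_j(o_j-b)\ge-\gamma/\zeta$, that is, $\frac1l\sum_jg_jo_j\ge\gamma|\bar g|-\gamma\zeta$. Averaging (B.1) now shows that
$$\mathbb E_P[\bar gv]\ge\zeta+\gamma\,\mathbb E_P|\bar g|.$$
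The left side is the increase of $\mathbb E_P[\mathbf 1_Ff_i]$, while $1-u_i$ increases by at most $|\bar g|$. This proves part 2.

Since $|f_i|\le1$, a masking step beyond the first $1/\zeta$ is never called for. At the start of a round, either a reset has just occurred or $\mathbb E_T[\mathbf 1_Ff_i]<2\theta$. In both cases $\mathbb E_P[\mathbf 1_Ff_i]\le3\theta$, so $\mathbb E_P[1-u_i]\le3\theta/\gamma=\lambda/k$. ∎

### B.2 Proof of Lemma 14

**Progress.** Each stored function $f$ satisfies $\mathbb E_P[\mathbf 1_Ff]\ge\theta$, and $F$ does not change while the store fills. Thus $\mathbb E_P[\mathbf 1_Fp]\ge\theta$. Since $p\le1$, we get $P(F\cap\{p>\theta/2\})\ge\theta/2$. Every filter step therefore lowers $P(F)$ by at least $\theta/2$, so at most $2/\theta$ steps are called for.

**Loss of inliers.** It suffices to show that $D(p>\theta/2)\le\theta\delta/8$ at each step. Let $i_1,\dots,i_M$ be the selected attributes in order, with stored functions $f^1,\dots,f^M$. By Lemma 13, $f^j$ is a sum of terms $a\chi$ with three properties:

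- $a$ depends only on $y,x_{i_1},\dots,x_{i_{j-1}}$;
- $\chi$ involves $i_j$ and has degree at most $t$;
- $\sum|a|\le1$.

Put $Z=\sum_{j:\,i_j\notin S}f^j$. Then $Mp\le Z+k\le Z+\theta M/4$.

A monomial in $f^j$ may involve attributes that were selected later, so we first decouple. Let $V$ contain each element of $R\setminus S$ independently with probability $1/2$. For each $j$ with $i_j\notin S$, keep a term $a\chi$ of $f^j$ only if $\mathrm{supp}\chi\cap V=\{i_j\}$. Divide each kept term by the probability of this event, which is at least $2^{-t}$. The resulting sum $Z_V$ satisfies $\mathbb E_VZ_V=Z$.

Fix $V$ and work under $D|_S$. Condition on $y$ and on all attributes outside $V$, and reveal the attributes of $V$ in the order of their selection. The kept part of $f^j$ is determined once $x_{i_j}$ is revealed. It has conditional mean zero and is bounded by $2^t$. Hoeffding's lemma gives $\mathbb Ee^{sZ_V}\le\exp(s^24^tM/2)$ for all $s$. By Jensen's inequality, the same bound holds for $Z$. Therefore
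$$D|_S(p>\theta/2)\le D|_S(Z>\theta M/4)\le\exp\Big(-\frac{\theta^2M}{32\cdot4^t}\Big).$$

For any event $A$, the data processing inequality gives
$$D(A)\ln\frac1{D|_S(A)}\le\mathrm{KL}(D\,\|\,D|_S)+\ln2\le2k.$$
Hence $D(p>\theta/2)\le64\cdot4^tk/(\theta^2M)\le\theta\delta/8$. ∎

### B.3 Proof of Lemma 15

By Lemma 14, the resets divide the execution into at most $3M/\theta$ periods. Within one period the set $H$ is fixed, and its attributes are masked at most $k/\zeta$ times in total.

There are at most $W$ active monomials on $H$. Each is cleared at most $t/\zeta$ times in the period, and is updated at most $\zeta^{-2}$ times between clearings. A period therefore has at most
$$k/\zeta+W(t/\zeta+1)\zeta^{-2}\le3tW\zeta^{-3}$$
rounds that are not quiet. The total is at most $9tMW/(\theta\zeta^3)\le\delta N/8$. ∎

### B.4 Proof of Lemma 16

By Lemma 13, the probability that $(x,y)\in F$ and $a\ne x_H$ is at most
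$$\lambda+\sum_{i\in H}\mathbb E_P[1-u_i]\le2\lambda=\alpha\delta/4.$$
For any event $A$ concerning $(w,x_H)$, Lemma 14 then gives
$$P'(A)\ge P(A\cap F)-\alpha\delta/4\ge\alpha\big(D(A)-\eta-\delta/2\big).$$
Now apply the map that blurs $H$, places it according to $\pi$, and pads with noise. It sends $P'$ to $P_\pi$. By Definition 8, it sends the law of $(w,x_H)$ under $D$ to within $\delta/2$ of $D_\pi$. This proves part 1.

For part 2, a monomial has conditional mean zero as soon as one of its attributes is redrawn. Using orthogonality in the second branch of the construction, we obtain
$$\mathbb E_{P'}[g(w)\chi(a)]=(1-\lambda)\,\mathbb E_P\big[g\cdot(\mathbf 1_Fu_\chi\chi-o_\chi)\big].$$
In a quiet round, $u_\chi$ and $o_\chi$ keep their initial values, and neither $g$ nor $-g$ causes an update of $\chi$. By accuracy, the right side has absolute value at most $4\zeta$. ∎

### B.5 Proof of Lemma 17

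Fix $h\in\mathcal L$, and call $\pi$ *favorable* if $\mathrm{err}(h,D_\pi)\le\epsilon$. By (3.1) and a union bound, it suffices to show that $\pi$ is favorable with probability at most $16\rho/\delta^2$.

**Estimation.** Suppose that two favorable injections $\pi,\pi'$ have disjoint images. Then $h^*(D_\pi)$ and $h^*(D_{\pi'})$ are within $2\epsilon$ of each other. Exchanging each $i\in H$ with $\pi'(i)$ fixes $D_\pi$. It also sends $D_{\pi'}$ to $D|_{R\cup S}$, whose target is $h^*(D)$. Hence $\mathrm{dist}(h^*(D_\pi),h^*(D))\le2\epsilon$, and so $\mathrm{err}(h,D)\le3\epsilon$. This contradicts the assumption that $\mathcal L$ is unsuccessful.

Any two favorable injections therefore have intersecting images. A random image meets a fixed one with probability at most $k^2/|I|\le\rho$.

**Prediction.** Apply Lemma 9 with $j=0$ to the loss of $h$ and to the law of $(w,x_H)$ under $D$. The degree-zero term in (2.3) equals $\mathrm{err}(h,D)$, which exceeds $\epsilon+\delta$. By Definition 8, the first term in (2.3) is within $\delta/2$ of $\mathrm{err}(h,D_\pi)$. For a favorable $\pi$, the two terms thus differ by more than $\delta/2$. By Markov's inequality, this has probability at most $16\rho/\delta^2$. ∎

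### B.6 Proof of Theorem 12

Consider one round and condition on everything before it. This fixes $R$, $H$ and $P'$. Draw $\pi$ uniformly and independently of the round. We bound the probabilities of four events, without conditioning on accuracy or quietness.

1. *Some test has $\|g_{\phi,\psi}-\hat\phi_\psi\|_{L_2(P)}>\zeta$.* The points $z^j$ are drawn after $\phi$ is submitted, so the expected squared norm is at most $1/J$. There are at most $Q(mq)^t$ tests. The probability is at most $\delta/16$.

2. *For some query, the difference in (2.3) with $j=t$ exceeds $\tau/2$ in absolute value.* The queries are independent of $\pi$. By Lemma 9 and (3.1), the probability is at most $16Q\rho^{t+1}/\tau^2\le\delta/16$.

3. *$P_\pi$ is an $(\alpha,\eta+\delta)$-contamination of $D_\pi$, all answers are within $\tau$ of the expectations under $P_\pi$, and yet no hypothesis has error at most $\epsilon$ on $D_\pi$.* Condition on $\pi$, so that $P_\pi$ is fixed before the coins of $\mathcal A$ are drawn. Consider the oracle that gives our answer when it is valid for $P_\pi$, and the exact expectation otherwise. It is a valid oracle, and on this event it produces the same run. The probability is at most $\beta$.

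4. *The list is unsuccessful, but contains a hypothesis with error at most $\epsilon$ on $D_\pi$.* The list is independent of $\pi$. By Lemma 17, the probability is at most $\delta/16$.

Now suppose that the execution is accurate, the round is quiet, and none of the four events occurs. The marginal law of $w$ is the same under $P$ and $P'$. By Lemma 16 and the absence of event 1, every query $\phi$ and every active $\chi$ on $H$ satisfy $|\mathbb E_{P'}[\hat\phi_{\pi\chi}\chi]|\le5\zeta$. By (2.2) and the absence of event 2,
$$|\mathbb E_{P_\pi}\phi-\mathbb E_P\hat\phi_1|\le\tau/2+5W\zeta.$$
Our answer is within $2\zeta+\tau/8$ of $\mathbb E_P\hat\phi_1$. Its total error is thus at most $5\tau/8+7W\zeta<\tau$.

By Lemma 16 and the absence of event 3, some hypothesis has error at most $\epsilon$ on $D_\pi$. By the absence of event 4, the list is successful.

An accurate execution does not abort, and the returned round is uniform and independent of the execution. By Lemma 15, the probability in the theorem is at most $\delta/8+\beta+3\delta/16\le\beta+\delta/2$. ∎

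## C Proofs of Theorems 1 and 4

**Proof of Theorem 1.** Let $\omega$ consist of all coins of the algorithm, including the points $z^j$. Let $\Psi_\omega$ be the set of functions that it could average, on any input, with these coins. They take values in $[-2,2]$. We bound the number of bits needed to describe them, using the two limits that the algorithm enforces.

- A test is determined by the round, the ordered set $R$, at most $Q$ rounded answers, a monomial on $I$, and a sign. This takes $\kappa^{O_c(1)}\log d$ bits.
- An offset is determined by at most $\zeta^{-2}$ tests, and a mask by at most $\zeta^{-3}$ tests.
- An evidence function has at most $1/\zeta$ terms. Each is determined by $\zeta^{-2}$ tests, at most $t$ masks, and one monomial.
- The set $F$ is determined by at most $2M/\theta$ evidence functions.

Hence $|\Psi_\omega|\le e^\Lambda$ with $\Lambda=\kappa^{O_c(1)}\log d$.

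Given $G$ and $T$, take $P$ from Lemma 11. By Markov's inequality, the execution is inaccurate with probability at most $\Delta(G)/\zeta$. The expectation of this bound over $G$ is at most $\delta/2$ once $n\ge576\Lambda/(\alpha\zeta^2\delta^2)$. Theorem 12 then gives success probability at least $1-\beta-\delta$.

For the running time, store every function by its values on $T$. In each round, SIMULATE takes time $\kappa^{O_c(1)}n\cdot\mathrm{time}_{\mathcal A}(m)$. SCAN examines at most $(dq)^t$ monomials against $\kappa^{O_c(1)}$ tests. It masks at most $d/\zeta$ times, and each masking step clears at most $q(dq)^{t-1}$ monomials. Summing over the $N$ rounds gives the stated bound. ∎

**Proof of Theorem 4.** Use singleton cells, and note that $P=D$. Keep SIMULATE, and replace the rest of each round by the following rule. If some active $\chi$ and some $g\in\mathcal G$ have $\mathbb E_T[g\chi]>3\zeta$, add the support of one such $\chi$ to $R$. Abort if $|R|>k$.

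If $\chi$ involves an irrelevant attribute, then $\mathbb E_D[g\chi]=0$. In an accurate execution we therefore have $R\subseteq S$, and $R$ changes in at most $k\le\delta N/8$ rounds. Call the other rounds quiet.

Let $P'$ be the law of $(w,x_H)$ under $D$. Then $P_\pi=D_\pi$, and part 2 of Lemma 16 holds in quiet rounds. The proofs of Theorems 12 and 1 now apply unchanged, and they invoke the guarantee of $\mathcal A$ only on uncontaminated instances. ∎

## D Proof of Corollary 5

### D.1 A Dense List-Decoder

The next lemma makes no use of sparsity. Here $\nu=N(0,1)$.

**Lemma 18.** *Consider distributions $D$ on $\mathbb R^m\times\mathcal Y$ with targets $\mu\in\mathbb R^m$. Suppose that there are constants $B\ge1$ and $\xi>0$, finitely many disjoint label sets $Y_j$, and nonnegative univariate polynomials $r_j$ with $\mathbb E_\nu r_j=1$, all independent of $m$ and $D$, such that:*

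1. *$\|\mu\|_2\le B$, and $\mathbb E_D|f(x)|\le B\|f\|_{L_2(\nu^m)}$ for every $f$.*
2. *$\alpha\sum_j\mathbb E_D[\mathbf 1_{Y_j}(y)\,r_j(v\cdot x)]\ge1+\xi$ for every unit vector $v$ with $v\cdot\mu\ge\epsilon$.*

*Then for every small enough constant $\delta$, an SQ algorithm of complexity $\mathrm{poly}(m)$ returns, on any $(\alpha,\delta)$-contamination $P$, a list of constant size that contains a vector within $2\epsilon$ of $\mu$.*

*Proof.* Let $\Phi(x)$ be the vector of orthonormal Hermite polynomials whose degree is between $1$ and $\max_j\deg r_j$. It has $l=\mathrm{poly}(m)$ entries. Put $A=B\sqrt l/\delta$ and start with the weight $u=\mathbf 1[\|\Phi\|_2\le A]$. By condition 1 and Markov's inequality, $\mathbb E_D[1-u]\le\delta$.

Estimate each vector $\mathbb E_P[u\mathbf 1_{Y_j}\Phi]$ to Euclidean error $\delta$, and call the estimate $a_j$. If some $\|a_j\|_2>B/\delta+1$, put $p=\langle a_j,\Phi\rangle/\|a_j\|_2$, multiply $u$ by $1-|p|/A$, and repeat. Such a step lowers $\mathbb E_Pu$ by at least $B/(\delta A)$ and lowers $\mathbb E_Du$ by at most $B/A$. So there are at most $\sqrt l$ steps, and at the end $\mathbb E_D[1-u]\le2\delta$.

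Identify the degree-$s$ block of $a_j$ with the symmetric tensor of the same norm whose value at $v^{\otimes s}$ is within $\delta$ of
$$\mathbb E_P\big[u\mathbf 1_{Y_j}\mathrm{He}_s(v\cdot x)\big]/\sqrt{s!}$$
for every unit vector $v$. Flatten each such tensor to an $m\times m^{s-1}$ matrix. Let $V$ be the span of all their left singular vectors with singular value above $\delta$. The Frobenius norms are at most $B/\delta+1$, so $\dim V$ is bounded independently of $m$. Output an $\epsilon$-net of the ball of radius $B$ in $V$.

Suppose that $\mu$ is at distance at least $\epsilon$ from $V$. Choose a unit vector $v\perp V$ with $v\cdot\mu\ge\epsilon$, and put
$$\Sigma=\sum_j\mathbb E_P[u\mathbf 1_{Y_j}r_j(v\cdot x)].$$
Expanding each $r_j$ in Hermite polynomials gives $\Sigma\le1+O(\delta)$, because the sets $Y_j$ are disjoint.

On the other hand, $\min(P,\alpha D)=\alpha u'D$ for a function $u'$ with values in $[0,1]$ and $\mathbb E_D[1-u']\le\delta$. Thus $\mathbb E_D[1-uu']\le3\delta$. Condition 2, Cauchy–Schwarz, and condition 1 applied to $r_j^2$ give $\Sigma\ge1+\xi-O(\sqrt\delta)$.

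The implied constants depend only on $B$ and the $r_j$. For small $\delta$ this is a contradiction, so $\mu$ is within $\epsilon$ of $V$. ∎

### D.2 The Applications

In items 1–4 the cells are $q$ intervals of equal Gaussian mass. We check that blurring one attribute costs $O(q^{-1/2})$ in total variation. By the triangle inequality, the resolution is then $O(k^2/\delta^2)$. Items 1–3 follow from Lemma 18 and Theorem 1, after replacing $\epsilon$ by $\epsilon/6$.

**Item 2 (regression).** Add independent $N(0,1)$ noise to every label, so that the noise variance lies in $[1,2]$. If $x_i'$ is a blurred copy of $x_i$, the cost of blurring is at most
$$\mathbb E|x_i-x_i'|=2\int\Pr[x_i<s<x_i']\,ds\le2\int\min\{1/q,\,e^{-s^2/2}\}\,ds=O(q^{-1/2}).$$

Condition 1 of Lemma 18 holds with $B=1$. For condition 2, put $z=v\cdot x$. Then $y=bz+z'$, where $b\in[\epsilon,1]$ and $z'$ is an independent centered Gaussian of variance at most $3$. The quantity $\mathbb E_D[\mathbf 1_Y\,r(z)]$ is the probability that $y\in Y$ when $z$ is drawn with density $r$ relative to $\nu$.

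For $r\propto z^{2s}$, this makes $z^2$ a chi-squared variable with $2s+1$ degrees of freedom. For all large $s$, the label then lies in $\{y:\epsilon/2\le|y|/\sqrt{2s}\le2\}$ with probability at least $1/2$. Choose $\lceil4/\alpha\rceil$ large values of $s$ for which these sets are disjoint. Condition 2 follows with $\xi=1$.

**Item 3 (halfspaces).** Given the other attributes, the label changes inside at most one cell. Blurring therefore costs at most $1/q$. Condition 1 again holds with $B=1$.

With $z=v\cdot x$, we have $y=\mathrm{sign}(bz+z')$, where $b\ge\epsilon$ and $z'$ is an independent centered Gaussian of variance at most $1$. Take $Y_\pm=\{\pm1\}$ and $r_\pm\propto(z\pm1)^{2s}$. Under the density $r_+$, the variable $a=z+1$ has Lebesgue density proportional to $a^{2s}e^{-a^2/2+a}$. As $s\to\infty$, $|a|$ tends to infinity in probability, and the density at $-a$ is $e^{-2a}$ times that at $a$. Hence $z\to+\infty$ in probability. The case of $r_-$ is symmetric. The left side of condition 2 thus tends uniformly to $2\alpha>1$.

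**Item 1 (mean estimation).** First suppose that $\|\mu\|_2$ is bounded by a constant. Condition 1 follows from Cauchy–Schwarz. For $r\propto z^{2s}$, the binomial expansion gives $\mathbb E_D\,r(v\cdot x)\ge1+s\epsilon^2$, so condition 2 holds for large $s$.

For the resolution, the density $f$ of $N(\mu_i,1)$ relative to $\nu$ is monotone, and $\mathbb E_\nu f^2=e^{\mu_i^2}$. Averaging over cells changes $\min(f,\sqrt q)$ by at most $q^{-1/2}$ in $L_1(\nu)$. The remainder $(f-\sqrt q)_+$ has mass at most $e^{\mu_i^2}q^{-1/2}$. So blurring costs $O(q^{-1/2})$.

For a general $\mu$, we use [DKK+22, Theorem 1.2]. For constant $\alpha$, it finds in polynomial time, from $\mathrm{poly}(k,\log d)$ samples, a list of $O(1/\alpha)$ vectors that with probability $0.9$ contains one within $O_\alpha(1)$ of $\mu$. Truncate each vector to its $k$ largest entries and round these to multiples of $1/k$. Subtract it from the data, run our algorithm with sparsity $2k$, and add it back to the outputs.

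The good shift depends on $T$, but it belongs to a set of $(dk)^{O(k)}$ vectors determined by $\mu$. Apply Lemma 11 to the union of the shifted families $\Psi_\omega$ over this set. This adds $O(k\log(dk))$ to $\Lambda$. Theorem 12 holds for every fixed sample, so the proof of Theorem 1 goes through.

**Item 4 (optimal robust error).** We use [DKS17, Theorem 1.3]. If $P$ is within total variation distance $\eta$ of $N(\mu,\mathbb I_m)$, their SQ algorithm estimates $\mu$ to error $O(\eta)$. Its number of queries, inverse tolerance and running time are $O_\eta\big(m^{O(\sqrt{\log(1/\eta)})}\big)$.

With high probability, every coordinatewise median of $T$ is within $1/4$ of the corresponding $\mu_i$. Subtract the medians, rounded to the nearest integers. The remaining mean is $k$-sparse, with entries of size at most $1$. The resolution and the data-dependent shift are handled as in item 1. Now apply Theorem 1 with $\alpha=1$, $\delta=\eta$ and $L=1$.

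**Item 5 (polynomial threshold functions).** By [BFKV98], halfspaces over points with $b$-bit coordinates in $\mathbb R^l$ are SQ-learnable under every distribution, with time and inverse tolerance $\mathrm{poly}(l,b,1/\epsilon)$. Apply this to the at most $(m+1)^r$ products of at most $r$ attributes. We obtain an algorithm $\mathcal A$ with $c=O(r)$ and $K=\mathrm{poly}(1/\epsilon)$, and Theorem 4 completes the proof. ∎
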